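# Differentially Private Synthetic Data with Gaussian MMD Error α in Nearly Optimal Time exp(Õ(1/α))

Claude

*Autonomous unpublished manuscript*

## Abstract

Space partitioning gives simple differentially private (DP) synthetic data with an accurate kernel density, but the known guarantees deteriorate exponentially with the dimension $d$. We determine how much of this curse of dimensionality can be removed. For the Gaussian kernel and arbitrary input in a ball of radius $R$, we give an $\epsilon$-DP algorithm that reaches maximum mean discrepancy (MMD) $\alpha$ from $n=\mathrm{poly}(d,R,1/\alpha)/\epsilon$ records in time
$$\mathrm{poly}(n,d,R)\cdot\exp\big(\min\{d,1/\alpha\}\cdot\mathrm{polylog}(1/\alpha)\big).$$
In polynomial time it has dimension-free error $(\log n)^{-1+o(1)}$. Among all algorithms that use polynomially many records, the exponent is optimal up to logarithmic factors, unless circuits of subexponential size find near ground states of the spherical 3-spin model. Assuming only one-way functions, no polynomial time algorithm has polynomially small error.

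## 1 Introduction

A synthetic dataset is useful when it can replace sensitive data in analyses that were not planned in advance. Closeness of kernel densities is a natural requirement for this purpose, since it controls the average of every function in a reproducing kernel Hilbert space (RKHS).

Kreačić et al. (2023) produce such data by partitioning the space and releasing noisy bin counts. Their worst-case bound for a fixed grid needs a number of records exponential in $d$. Their KD-tree algorithm does well in high dimensional experiments but has no utility guarantee. They ask for such a guarantee and for lower bounds on space partitioning, and they conjecture that projection based locality sensitive hashing (LSH) can help.

Behind these questions is a more basic one: *can any efficient algorithm for this task overcome the curse of dimensionality?* We show that the dimension can be removed from the exponent of the running time, and that $1/\alpha$ takes its place. The algorithm combines projection based LSH with a new tree whose nodes store a covariance as well as a center. The matching conditional lower bound applies to all algorithms, including space partitioning methods and deep generative models.

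### 1.1 Related work

Balog et al. (2018) and Harder et al. (2021) fit synthetic data to a noisy kernel mean, with no worst-case guarantee that an accurate fit is found efficiently. Ding et al. (2026) obtain the nearly optimal rate $1/(\epsilon n)$ for Gaussian MMD under approximate DP. They fix the dimension, and the degree of their polynomial running time depends on it. Wagner et al. (2023) and Backurs et al. (2024) run in time polynomial in $d$, but they release a pointwise accurate function instead of a dataset.

The closest algorithmic result is due to Boedihardjo et al. (2022). For data in the unit ball, they preserve moment tensors in Frobenius norm to error $O(\sqrt{\log\log n/\log n})$ in polynomial time. They also show that this is essentially the limit of replacing bins by their means. Error $\alpha$ thus costs them $\exp(\tilde O(\alpha^{-2}))$ records and time. For the closely related Gaussian MMD, we need polynomially many records and time $\exp(\tilde O(\alpha^{-1}))$. We reuse their spectral truncation argument.

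Our main subroutine maximizes a function up to an error proportional to its norm. Schemes of this kind are known for polynomials, with time exponential in a polynomial of $1/\alpha$ (Fernandez de la Vega et al., 2005; Barak et al., 2014; Bakshi et al., 2024). Our potential argument is in the spirit of weak regularity (Frieze and Kannan, 1999).

Hardness of private synthetic data goes back to Dwork et al. (2009) and Ullman and Vadhan (2011), who use digital signatures. Boedihardjo et al. (2022) rule out polynomial rates for Boolean marginals, and Ghazi et al. (2026) treat private coresets. Theorem 5 adapts the signature method. Our tight lower bound uses no signatures, and borrows the table construction of Nisan and Wigderson (1994).

### 1.2 Our contribution

- We maximize a function in the Gaussian RKHS, over a ball of polylogarithmic radius, by searching a tree of depth $\tilde O(1/\alpha)$ (Theorem 1).
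- We give a pure DP synthetic data algorithm for arbitrary input that is polynomial in $d$, uses polynomially many records, and is exponential only in $\tilde O(1/\alpha)$ (Theorems 2 and 3, Corollary 4).
- Assuming one-way functions, we rule out polynomial error rates in polynomial time (Theorem 5).
- Assuming exponential hardness of spherical 3-spin optimization, we show that the exponent $\min\{d,1/\alpha\}$ is optimal up to logarithmic factors (Theorem 7).

### 1.3 Background

#### 1.3.1 Kernel density and RKHS distance

After rescaling, the kernel is $K(x,y)=e^{-|x-y|^2/2}$. Let $\mathcal H$ be its RKHS and $\phi(x)=K(x,\cdot)$, so that $f(x)=\langle f,\phi(x)\rangle$. The kernel density $\mathrm{KD}_P\in\mathcal H$ is the (weighted) average of $\phi(p)$ over $p\in P$, and $\mathrm{MMD}(P,Q)=\|\mathrm{KD}_P-\mathrm{KD}_Q\|$. We have
$$\|\mathrm{KD}_P-\mathrm{KD}_Q\|_\infty\le \mathrm{MMD}(P,Q)\le\sqrt{2\|\mathrm{KD}_P-\mathrm{KD}_Q\|_\infty}.\tag{1}$$

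For matrices and tensors, $\|\cdot\|$ is the Frobenius norm. For any center $c$, the functions in $\mathcal H$ are exactly those of the form
$$f(c+z)=e^{-|z|^2/2}\sum_{j\ge0}\frac{\langle F_j,z^{\otimes j}\rangle}{\sqrt{j!}},\qquad \|f\|^2=\sum_{j\ge0}\|F_j\|^2<\infty,\tag{2}$$
where $F_j$ is a symmetric tensor of order $j$ (Minh, 2010). We call the $F_j$ the *coefficients of $f$ at $c$*.

#### 1.3.2 Differential privacy

An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(P)\in E]\le e^\epsilon\Pr[\mathcal M(P')\in E]+\delta$ for all events $E$ and all $P,P'$ that differ in one record. It is $\epsilon$-DP if $\delta=0$. We use the Laplace mechanism, adaptive composition and post-processing (Dwork and Roth, 2014).

## 2 Problem formulation

The input $P$ consists of $n$ points in the ball of public radius $R\ge1$ around the origin of $\mathbb R^d$. The output $Q$ consists of points of $\mathbb R^d$ with nonnegative weights summing to one. An algorithm is *$\alpha$-accurate* if, for every $P$, it achieves $\mathrm{MMD}(P,Q)\le\alpha$ with probability at least $2/3$. We take $0<\alpha\le1/2$.

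Our upper bounds use the customary idealized model, with exact real arithmetic, eigendecompositions in polynomial time, and exact Gaussian and Laplace samples. Our lower bounds count bit operations on rational inputs.

## 3 Our algorithms

We first describe a non-private optimization routine, and then the private algorithm that calls it.

### 3.1 Covariance tree

Suppose that we wish to maximize $f\in\mathcal H$ over a ball in $\mathbb R^D$, and let $x^*$ be an unknown maximizer. A KD-tree locates $x^*$ by cutting along every direction. We cut along few directions and describe the rest of $x^*$ by a covariance.

A node is a pair $(c,S)$ with $0\preceq S\preceq I/2$. For a small parameter $\eta$, it predicts that $(x^*-c)(x^*-c)^\top$ behaves like $\eta S$. The prediction only has to pass certain tests derived from $f$.

Let $F_j$ be the coefficients of $f$ at $c$. A *slice* of a tensor is a matrix obtained by fixing all but two indices, and a *fiber* is a vector obtained by fixing all but one. Write $F_j[S]$ for the contraction of two indices of $F_j$ with $S$. The *tests* at $(c,S)$ are the matrices $\pm A/\|A\|$, where $A\ne0$ is

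- a slice of $F_j$ for some $2\le j\le q$, or
- $vv^\top$, where $v$ is $F_1$ or a fiber of $F_j[S]$ for some $3\le j\le q$.

**Algorithm 1: CovarianceTree$(f,c_0,\rho,\eta,q)$**

1. Start at $(c,S)=(c_0,0)$. Explore all sequences of the choices below that have total cost at most $16\rho^2/\eta$.
2. Report the Gaussian $\mathcal N(c+\sqrt{2\eta}\,F_1/|F_1|,\ \eta S)$. Omit the shift if $F_1=0$.
3. **Update.** Choose a test $A$ (cost 1) and set $S\gets S+A/2$.
4. **Cut.** Fix an orthonormal eigenbasis of $S$. For each eigenvector $v$ with eigenvalue above $1/2$, choose $a\in\frac{\sqrt\eta}{4}\mathbb Z\cap[-\rho,\rho]$ (cost 1), set $c\gets c+av$, and set that eigenvalue to zero.
5. **Project.** Choose an integer $t\in[0,\rho^2/\eta+1]$. Replace $S$ by the nearest matrix in $\{S'\succeq0:\operatorname{tr}S'\le t\}$. Return to line 2.

**Theorem 1 (Covariance tree).** There is an absolute constant $C_0$ with the following property. Let $\rho\ge1$, $0<\eta\le1/(C_0\rho^2)$, and $q\ge3$ with $e^{\rho^2}2^{-q}\le\eta^2$. Algorithm 1 reports
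$$\exp\Big(O\big(\rho^2\eta^{-1}(q\log(2D)+\log(1/\eta))\big)\Big)$$
Gaussians. For every $x^*$ with $|x^*-c_0|\le\rho$, one of them is the law of a vector $X$ with
$$\max\{0,\mathbb Ef(X)\}\ge f(x^*)-C_0\eta\rho^2\|f\|.$$

*Proof sketch.* The full proof is in Appendix B. Let $z=x^*-c$. Along the branch that follows $x^*$, the potential $\frac2\eta z^\top(I-S)z+\|S\|^2$ drops by at least $1/8$ per unit of cost. The branch therefore reaches a node that passes all tests. At this node the Gaussian matches the terms of degree at most two in (2), and the remaining terms total $O(\eta\rho^2)\|f\|$. ∎

### 3.2 Private synthetic data

The private algorithm sees the data only through *noisy averages*. A noisy average is the average over $P$ of a function with values in $[-1,1]$, plus Laplace noise of scale $2M/(\epsilon n)$. Here $M$ is a public bound on the number of averages taken. Vectors and matrices are averaged entry by entry in orthonormal bases.

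The parameters are fixed in Appendix C. The values $J,w,\rho,q$ are polylogarithmic in $1/\alpha$. The values $m,T,1/\tau,1/\eta$ are polynomial in $1/\alpha$, and $N,M$ are polynomial in $dR/\alpha$.

**Algorithm 2: PrivateSynthesis$(P,\epsilon,\alpha)$**

*Binning*

1. Draw standard Gaussian vectors $g_1,\dots,g_J$. The *bin* of $x$ is $(\lfloor\langle g_i,x\rangle/w\rfloor)_{i\le J}$. Assign each bin independently and uniformly to one of $N$ *buckets*, sampling the assignment only when it is needed.
2. For each bucket $b$, take noisy averages of $\mathbf 1\{p\in b\}$ and $\mathbf 1\{p\in b\}p/R$. Keep the buckets of noisy mass at least $3\tau/4$. If there are more than $2/\tau$, stop with a fixed output.
3. For each kept bucket, let $c_b$ be $R$ times the second average divided by the first. Let $P_b$ be the records in $b$ within distance $\rho$ of $c_b$.

*Compression (lines 4–6 are run for each kept bucket)*

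4. Write $p-c_b=ru$ with $r\ge0$ and $|u|=1$. Put $U_0=\mathbb R$ and $\psi_0(p)=\mathbf 1\{p\in P_b\}$.
5. For $j=1,\dots,q$, let $v_j=\psi_{j-1}\otimes u\in U_{j-1}\otimes\mathbb R^d$. Take a noisy average of $v_jv_j^\top$ and symmetrize it. Let $U_j$ be the span of its top $m$ eigenvectors (all of them if there are fewer). Let $\psi_j$ be the projection of $v_j$ onto $U_j$.
6. For $0\le j\le q$, take a noisy average of $a_j(r)\psi_j$, where $a_j(r)=e^{-r^2/2}r^j/\sqrt{j!}$. Let $\tilde\mu_b\in\mathcal H$ have the symmetrizations of these tensors as its only nonzero coefficients at $c_b$.
7. Put $\tilde\mu=\sum_b\tilde\mu_b$. Each basis vector of each $U_j$ consists of at most $m$ vectors of $\mathbb R^d$. Let $W$ be the span of all these vectors and all centers $c_b$.

*Selection, by kernel herding (Chen et al., 2010)*

8. For $t=0,\dots,T-1$, let $f_t=t\tilde\mu-\sum_{i\le t}h_i$. Run Algorithm 1 on $f_t|_W$ from every $c_b$, and sample candidates from every reported Gaussian. If $d<1/\alpha$, use a grid in $W$ around every $c_b$ instead. Choose $h_{t+1}\in\{0\}\cup\{\phi(x):x\text{ a candidate}\}$ to maximize $\langle f_t,h_{t+1}\rangle$.
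9. For $i=1,\dots,T$, output $x$ if $h_i=\phi(x)$, and the filler point $(2i,0,\dots,0)$ if $h_i=0$.

Merging bins into polynomially many buckets removes the problem of empty bins. Line 5 is a private tensor-train decomposition (Oseledets, 2011), and it keeps the number of averages polynomial.

#### 3.2.1 Differential privacy

**Theorem 2 (DP).** Algorithm 2 is $\epsilon$-DP.

*Proof.* Condition on the $g_i$ and the bucket assignment, which are independent of the data. Each averaged function is determined by the earlier answers, and its average has sensitivity $2/n$. Each noisy average is thus $(\epsilon/M)$-DP, and there are at most $M$ of them. The rest is post-processing. ∎

#### 3.2.2 Worst-case trade-off between utility and time

**Theorem 3 (Trade-off of Algorithm 2).** There is an absolute constant $C$ such that, if $n\ge(dR/\alpha)^C/\epsilon$, Algorithm 2 outputs $O(\alpha^{-2})$ equally weighted points $Q$ with $\mathrm{MMD}(P,Q)\le\alpha$ with probability at least $0.9$. Its running time is at most
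$$n\,(dR)^C\exp\big(C\min\{d,1/\alpha\}\log^7(1/\alpha)\big).$$

*Proof sketch.* The full proof is in Appendix C. There are three sources of error.

- Binning discards light buckets and distant records (Lemma 11).
- Compression adds noise and drops directions of small variance (Lemma 12).
- Selection approximates $\tilde\mu$ by an actual dataset (Lemma 13).

The triangle inequality combines them. ∎

By (1), the same bound holds for the uniform error of the kernel density. Taking $\alpha=(\log\log n)^7/\log n$ for large $n$ gives the following.

**Corollary 4 (Polynomial time).** If $\epsilon\le1$ and $n\ge(dR/\epsilon)^{2C}$, then $\epsilon$-DP synthetic data with MMD $O((\log\log n)^7/\log n)$ can be generated in time $n^{O(1)}$. The constants do not depend on $d$.

## 4 Lower bounds

Both lower bounds hold for $R=2$ and for the weak privacy requirement $(\epsilon,\delta)=(1,\frac1{20n})$. By Theorem 3, the obstacle is purely computational once $n$ is a sufficiently large polynomial.

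### 4.1 No polynomial rate in polynomial time

**Theorem 5.** Assume that one-way functions exist. There is a constant $c>0$ such that, for every polynomial $n=n(d)$, no polynomial time $(1,\frac1{20n})$-DP algorithm is $(c/d^3)$-accurate.

In particular, no polynomial time algorithm has worst-case error $\mathrm{poly}(d)\,n^{-a}$ with $a>0$, in either metric of (1). The proof is in Appendix D.

### 4.2 The exponent is optimal

Let $G$ be a $k\times k\times k$ array of independent standard Gaussians. The spherical 3-spin model has energy function and expected optimum
$$H_G(u)=k^{-1/2}\langle G,u^{\otimes3}\rangle,\qquad E_k=\mathbb E\max_{|u|\le1}H_G(u).$$

**Hypothesis 6.** There are $\gamma,c>0$ such that, for all large $k$, no Boolean circuit of size $2^{ck}$ that reads binary digits of $G$ finds, with probability at least $1/2$, a vector $u$ with $|u|\le1$ and $H_G(u)\ge E_k-\gamma$.

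This unproved hypothesis says that the model has no subexponential approximation scheme. It is known that $E_k\to1.657\ldots$ (Auffinger et al., 2013; Subag, 2017). The best known efficient algorithms reach $2\sqrt{2/3}\approx1.633$ (Subag, 2021), and Lipschitz algorithms cannot do better (Huang and Sellke, 2023). Huang and Sellke (2025) give evidence in related models that crossing such barriers takes exponential time.

**Theorem 7 (Matching lower bound).** Assume Hypothesis 6. There is $c_1>0$ with the following property. Let $n\ge2$ and
$$k_*=\min\Big\{d,\ \frac1{\alpha\sqrt{\log n}}\Big\}\ge\frac1{c_1}.$$
Every $\alpha$-accurate $(1,\frac1{20n})$-DP algorithm, viewed as a randomized Boolean circuit, has size at least $\exp(c_1k_*)$, counting its input gates.

*Proof sketch.* The full proof is in Appendix E. We take a model on $O(k)$ coordinates, and let each record be a near ground state on a random set of $k$ of them.

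- A function of norm $O(k\sqrt{\log n})$ forces some synthetic point to be a near ground state on such a set.
- Privacy forces this set to be almost disjoint from the set of every record.
- We place a fresh instance on this set. The records can then be recomputed from small tables, without solving that instance. ∎

For $n$ polynomial in $d/\alpha$, the exponents in Theorems 3 and 7 agree up to a factor $\mathrm{polylog}(d/\alpha)$. Theorem 7 also shows that polynomial time algorithms have error $\Omega((\log n)^{-3/2})$, already for $d=\lceil\log^2n\rceil$.

## 5 Conclusions and future work

For every fixed accuracy, private synthetic data with an accurate Gaussian kernel density can be generated in time polynomial in the dimension. Under Hypothesis 6, the cost of MMD error $\alpha$ from polynomially many records is exponential in $\min\{d,1/\alpha\}$, up to logarithmic factors in the exponent.

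Three questions remain open.

- Can the tight lower bound be based on a worst-case or standard cryptographic assumption?
- For uniform error $\alpha$ in high dimension, (1) places the exponent between $\alpha^{-1/2}$ and $\alpha^{-1}$, up to logarithms. What is the correct power?
- Algorithms that run in time polynomial in $n$ may use exponentially many records in $1/\alpha$. Where does their best error lie between $(\log n)^{-3/2}$ and $(\log n)^{-1+o(1)}$?

## A Some auxiliary results

**Remark 1.** For $|u|=1$, the coefficients of $\phi(c+ru)$ at $c$ are $a_j(r)u^{\otimes j}$. The numbers $a_j(r)^2$ are Poisson probabilities with mean $r^2$. Hence $\sum_ja_j(r)^2=1$ and, by Markov's inequality, $\sum_{j>q}a_j(r)^2\le e^{r^2}2^{-q}$.

**Remark 2 (Hypercontractivity; see O'Donnell, 2014).** If $V$ is a polynomial of degree at most two in Gaussian variables, then $\mathbb E|V|^j\le(j-1)^j(\mathbb EV^2)^{j/2}$ for $j\ge2$.

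**Remark 3 (Reverse hypercontractivity; Borell, 1982).** Let $G,Z$ be independent standard Gaussian vectors, and let $G'=\lambda G+\sqrt{1-\lambda^2}\,Z$ with $0<\lambda<1$. For measurable sets $\mathcal A,\mathcal B$,
$$\Pr[G\in\mathcal B,\ G'\in\mathcal A]\ge\big(\Pr[G\in\mathcal B]\Pr[G\in\mathcal A]\big)^{1/(1-\lambda)}.$$

**Remark 4 (Banach, 1938).** A cubic form on a Euclidean space has the same norm as its symmetric trilinear form. So if it is bounded by $a$ on the unit ball, it is $3a$-Lipschitz there.

**Remark 5.** Unit vectors satisfy $\|u^{\otimes3}-v^{\otimes3}\|^2\le3|u-v|^2$, so the Sudakov–Fernique inequality gives $E_k\le\sqrt3$. By Gaussian concentration, $\max_{|u|\le1}H_G(u)$ exceeds $E_k+t$, or falls below $E_k-t$, with probability at most $e^{-kt^2/2}$ each.

## B Covariance tree

Throughout this appendix, $z=x^*-c$ and $\Sigma=\eta S$.

**Lemma 8 (A node that passes all tests).** Algorithm 1 reaches line 2 at a node where $|z|\le\rho$, $0\preceq\Sigma\preceq\frac\eta2I$, $\operatorname{tr}\Sigma\le|z|^2+\eta$, and
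$$\langle A,zz^\top-\Sigma\rangle\le\eta\quad\text{for every test }A.\tag{3}$$

*Proof.* Define
$$\Phi=\frac2\eta z^\top(I-S)z+\|S\|^2=\Big\|S-\frac{zz^\top}\eta\Big\|^2+\frac{2|z|^2}\eta-\frac{|z|^4}{\eta^2}.$$
Then $\Phi\ge0$ whenever $S\preceq I$, and $\Phi\le2\rho^2/\eta$ at the root. The first three conditions hold at the root. While (3) fails, make the following choices.

*Update.* Choose a test that violates (3). The change in $\Phi$ is $-\langle A,zz^\top/\eta-S\rangle+\frac14<-\frac34$. Since $\|A\|=1$, the new matrix satisfies $S\preceq I$.

*Cut.* In the eigenbasis, $\Phi$ is the sum of the terms $\frac2\eta(1-s)\langle v,z\rangle^2+s^2$, where $s$ is the eigenvalue of $v$. If $s>1/2$, the term is at least $1/4$. Choose $a$ by rounding $\langle v,z\rangle$ toward zero. The term becomes $\frac2\eta(\langle v,z\rangle-a)^2\le\frac18$. The other terms are unchanged, and $|z|$ does not increase.

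*Project.* Choose $t=\lceil|z|^2/\eta\rceil$. The convex set in line 5 then contains $zz^\top/\eta$, so the second formula shows that $\Phi$ does not increase. The projection maps each eigenvalue $s$ to $\max\{s-\lambda,0\}$ for some $\lambda\ge0$. Hence the first three conditions hold again.

Each unit of cost lowers $\Phi$ by at least $1/8$. The process therefore stops at cost at most $16\rho^2/\eta$. ∎

Fix this node, and normalize $\|f\|=1$, which does not affect the algorithm. We have $\|\Sigma\|^2\le\frac\eta2(\rho^2+\eta)\le\eta\rho^2$. Put
$$\omega=3\eta\rho^2,\qquad\Gamma=F_0+\sqrt{2\eta}\,|F_1|+\langle F_2,\Sigma\rangle/\sqrt2.$$
For $C_0\ge600$ we have $\omega\le1/200$ and $|\Gamma|\le2$.

**Lemma 9 (Value at the target).** $f(x^*)\le e^{-|z|^2/2}\Gamma+O(\omega)$.

*Proof.* If $v$ is $F_1$ or a fiber of $F_j[\Sigma]$ with $3\le j\le q$, then (3) gives
$$\langle v,z\rangle^2\le v^\top\Sigma v+\eta|v|^2\le2\eta|v|^2.\tag{4}$$
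In particular, $\langle F_1,z\rangle\le\sqrt{2\eta}\,|F_1|$.

Tests come in both signs. Squaring (3) and summing over the slices of $F_j$ therefore gives $\|F_j[zz^\top-\Sigma]\|\le\eta\|F_j\|$ for $2\le j\le q$. For $j=2$ this says that $\langle F_2,zz^\top\rangle\le\langle F_2,\Sigma\rangle+\eta$.

Now let $3\le j\le q$. Summing (4) over fibers shows that the contraction of $F_j[\Sigma]$ with $z$ has norm at most $\sqrt{2\eta}\,\|\Sigma\|\|F_j\|\le\sqrt2\,\eta\rho\|F_j\|$. Writing $zz^\top=(zz^\top-\Sigma)+\Sigma$, we get
$$|\langle F_j,z^{\otimes j}\rangle|\le\big(\eta|z|^{j-2}+\sqrt2\,\eta\rho|z|^{j-3}\big)\|F_j\|.$$
For $i\in\{2,3\}$ we have $e^{-|z|^2/2}|z|^{j-i}/\sqrt{j!}\le a_{j-i}(|z|)$. By Cauchy–Schwarz and Remark 1, the degrees $3,\dots,q$ contribute at most $\eta+\sqrt2\,\eta\rho$ to (2). The degrees above $q$ contribute at most $\eta$. ∎

**Lemma 10 (Value of the Gaussian).** The Gaussian reported at this node satisfies $\mathbb Ef(X)=e^{-\operatorname{tr}\Sigma/2}\Gamma+O(\omega)$.

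*Proof.* Write $X-c\sim\mathcal N(y,\Sigma)$, so that $|y|^2+\|\Sigma\|^2\le\omega$. Multiplying this measure by $e^{-|x|^2/2}$ gives $\kappa\,\mathcal N(y',\Sigma')$, where
$$y'=(I+\Sigma)^{-1}y,\qquad\Sigma'=\Sigma(I+\Sigma)^{-1},$$
$$\kappa=\det(I+\Sigma)^{-1/2}e^{-\langle y,y'\rangle/2}=e^{-\operatorname{tr}\Sigma/2}(1+O(\omega)).$$
Let $Y\sim\mathcal N(y',\Sigma')$. By (2),
$$\mathbb Ef(X)=\kappa\sum_j\langle F_j,\mathbb EY^{\otimes j}\rangle/\sqrt{j!}.$$

Each of $|y'-y|$, $\|\Sigma'-\Sigma\|$ and $\|y'y'^\top\|$ is at most $\omega$. So the terms with $j\le2$ sum to $\Gamma+O(\omega)$. For $j=3$ we have $\|\mathbb EY^{\otimes3}\|\le|y'|^3+3|y'|\|\Sigma'\|=O(\omega)$.

For $j\ge4$, let $V$ be the inner product of two independent copies of $Y$. Then $\|\mathbb EY^{\otimes j}\|^2=\mathbb EV^j$, and $\mathbb EV^2=\|\Sigma'+y'y'^\top\|^2\le4\omega$. Remark 2 and $j!\ge(j/e)^j$ give
$$\sum_{j\ge4}\frac{\|\mathbb EY^{\otimes j}\|^2}{j!}\le\sum_{j\ge4}(2e\sqrt\omega)^j=O(\omega^2).$$
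By Cauchy–Schwarz, these degrees contribute $O(\omega)$. ∎

**Proof of Theorem 1.** If $\Gamma\le0$, then $f(x^*)\le O(\omega)$ by Lemma 9. If $\Gamma>0$, the trace bound gives $e^{-|z|^2/2}\le e^{\eta/2}e^{-\operatorname{tr}\Sigma/2}$, and Lemmas 9 and 10 give $f(x^*)\le\mathbb Ef(X)+O(\omega)$.

A node has $O(qD^q)$ tests, and each of $a$ and $t$ has $O(\eta^{-2})$ possible values. A branch makes $O(\rho^2/\eta)$ choices, which gives the stated count. ∎

## C Utility of the private algorithm

Let $\beta=\alpha/1000$ and $L=\lceil\log(1/\beta)\rceil$. Set
$$J=2L,\quad w=4L,\quad\rho=300w,\quad\tau=\beta^23^{-J},\quad N=\lceil400R/(\beta\tau)\rceil,$$
$$\eta=\beta/(C_0\rho^2),\quad q=\lceil2\rho^2+2\log_2(1/\eta)\rceil,\quad T=\lceil\beta^{-2}\rceil.$$
Choose an integer $m=\mathrm{poly}(1/\alpha)$, and then $\xi=1/\mathrm{poly}(dR/\alpha)$, so that
$$\frac2\tau(q+1)\Big(q(3/m)^{1/4}+\sqrt m\,\xi\Big)\le\beta,\qquad\xi\le\min\Big\{\frac\tau{4R\sqrt d},\frac1{m^2d}\Big\}.\tag{5}$$
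We may take $M=N(d+1)+\lceil2/\tau\rceil(q+1)(m^2d^2+m)$. In line 8, we draw $\lceil3\beta^{-1}\log(100T)\rceil$ samples from each Gaussian. The grid, when used, has spacing $\beta/\sqrt{\dim W}$ and fills a cube of half-width $\rho$.

If $n\ge2M\log(100M)/(\epsilon\xi)$, then with probability at least $0.99$ every noise term has magnitude at most $\xi$. We condition on this event, which is independent of the hashing. Define
$$\mu=\frac1n\sum_{b\text{ kept}}\ \sum_{p\in P_b}\phi(p).$$

**Lemma 11 (Error of binning).** With probability at least $0.98$, $\|\mathrm{KD}_P-\mu\|\le4\beta$.

*Proof.* By (5), kept buckets have mass at least $\tau/2$ and discarded buckets have mass below $\tau$. In particular, the algorithm does not stop in line 2. Each $c_b$ is within $(R\sqrt d\,\xi+R\xi)/(3\tau/4)\le1$ of the mean of its bucket.

*Light buckets.* The bins are those of projection based LSH (Datar et al., 2004). Call two bins adjacent if their labels differ by at most one in every coordinate. For records at distance $r$,
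$$K(p,p')\Pr[\text{their bins are not adjacent}]\le e^{-r^2/2}\cdot2Je^{-w^2/(2r^2)}\le2Je^{-w}\le\beta^2/100.$$
So with probability at least $0.99$, the nonadjacent pairs contribute at most $\beta^2$ to $n^{-2}\sum_{p,p'}K(p,p')$. A bin in a discarded bucket has mass below $\tau$, and each bin is adjacent to $3^J$ bins. The discarded buckets therefore contribute to $\mathrm{KD}_P$ a function of squared norm at most $3^J\tau+\beta^2=2\beta^2$.

*Distant records.* Let $X_p=\frac1n\sum|p-p'|$, summed over the $p'$ that share a bucket with $p$ and satisfy $|p-p'|>100w$. Records at distance $r$ share a bucket with probability at most $(w/r)^J+1/N$. Since $(3/100)^J\le\beta^7$,
$$\mathbb EX_p\le100w\cdot100^{-J}+2R/N\le\beta\tau w.$$
With probability at least $0.99$, the average of $X_p$ is at most $100\beta\tau w$. Then at most $2\beta n$ records have $X_p>50\tau w$. Every other record in a kept bucket is within $100w+2X_p/\tau\le200w$ of the bucket mean, and so belongs to $P_b$.

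The total error is at most $\sqrt2\beta+2\beta\le4\beta$. ∎

**Lemma 12 (Error of compression).** $\|\tilde\mu-\mu\|\le2\beta$.

*Proof.* Fix a bucket, and write $\mathbb E_p$ for the average over $P$. The matrix $\mathbb E_pv_jv_j^\top$ has trace at most one, so its $(m+1)$-st eigenvalue is at most $1/m$. Its estimate has operator norm error at most $md\,\xi\le1/m$.

Let $e_j=v_j-\psi_j$. By Weyl's inequality, $\mathbb E_pe_je_j^\top$ has operator norm at most $3/m$. Its trace is at most one, so $\|\mathbb E_pe_je_j^\top\|^2\le3/m$. For any map $g$ from records into the unit ball of a Euclidean space,
$$\|\mathbb E_p\,e_j\otimes g\|^2=\mathbb E_{p,p'}\langle e_j(p),e_j(p')\rangle\langle g(p),g(p')\rangle\le\|\mathbb E_pe_je_j^\top\|\le\sqrt{3/m},$$
where the first inequality is Cauchy–Schwarz. Apply this to each term of the telescoping identity
$$a_j(r)\big(\psi_0u^{\otimes j}-\psi_j\big)=\sum_{i=1}^je_i\otimes a_j(r)u^{\otimes(j-i)}.$$
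It follows that the $j$-th released tensor is within $q(3/m)^{1/4}+\sqrt m\,\xi$ of $\mathbb E_p\,a_j(r)\psi_0u^{\otimes j}$. By Remark 1, the latter is the true coefficient of this bucket's part of $\mu$. Symmetrization does not increase the error.

By (5), the errors sum to at most $\beta$ over all degrees and buckets. By Remark 1, dropping the degrees above $q$ costs at most $\eta/n$ per record, and so at most $\beta$ in total. ∎

**Lemma 13 (Error of selection).** With probability at least $0.99$, $\|\mathrm{KD}_Q-\tilde\mu\|\le9\beta$.

*Proof.* Let $\Pi$ be the projection onto $W$. By induction, $U_j\subseteq W^{\otimes j}$. All centers and candidates also lie in $W$. Hence $f=f_t$ satisfies $f(x)=e^{-|x-\Pi x|^2/2}f(\Pi x)$, and
$$\langle f,\mu\rangle\le\max\Big\{0,\ \max_b\max_{p\in P_b}f(\Pi p)\Big\}.$$
For $p\in P_b$ we have $|\Pi p-c_b|\le\rho$. Restriction to $W$ does not increase the RKHS norm. So either $\langle f,\mu\rangle\le\beta\|f\|$, or Theorem 1 supplies a Gaussian with $\mathbb Ef(X)\ge\langle f,\mu\rangle-\beta\|f\|$.

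Since $|f|\le\|f\|$ pointwise, each sample satisfies $f(X)\ge\mathbb Ef(X)-\beta\|f\|$ with probability at least $\beta/3$. Thus, with probability at least $0.99$, every round has
$$\langle f_t,h_{t+1}\rangle\ge\langle f_t,\mu\rangle-2\beta\|f_t\|\ge\langle f_t,\tilde\mu\rangle-4\beta\|f_t\|.$$
With the grid this holds surely, because $f$ is $\|f\|$-Lipschitz.

We have $f_{t+1}=f_t+\tilde\mu-h_{t+1}$ and $\|\tilde\mu-h_{t+1}\|\le3$. Therefore
$$\|f_{t+1}\|^2\le(\|f_t\|+4\beta)^2+9.$$
Induction gives $\|f_t\|\le4\beta t+3\sqrt t$, so $\|f_T\|/T\le7\beta$. The filler points contribute a function of squared norm at most $T^{-1}\sum_{i\in\mathbb Z}e^{-2i^2}\le2\beta^2$. ∎

**Proof of Theorem 3.** Lemmas 11–13 give $\mathrm{MMD}(P,Q)\le15\beta\le\alpha$, with total failure probability at most $0.04$. The required $n$ is at most $(dR/\alpha)^C/\epsilon$.

Lines 1–7 take time $n\cdot\mathrm{poly}(dR/\alpha)$, and
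$$D=\dim W\le\min\{d,\ (2/\tau)(1+qm^2)\}.$$
The function $f_t|_W$ is a sum of $\mathrm{poly}(1/\alpha)$ terms, each a Gaussian times a polynomial of degree at most $q$. Its coefficients up to degree $q$ at any center can be computed in $\exp(O(L^3))$ operations. Since $\rho=O(L)$, $q=O(L^2)$ and $\log(2D)=O(L)$, each tree has size $\exp(O(L^7/\beta))$.

If $d<1/\alpha$, the grids have $\exp(O(dL))$ points. Evaluating $f_t$ at one point takes polynomial time through the successive projections of line 5. ∎

## D Lower bound from one-way functions

**Proof of Theorem 5.** One-way functions give a signature scheme that is unforgeable under chosen message attack (Rompel, 1990). Fix a verification key with security parameter $\ell$. Write verification as a NAND circuit with $d-1=\mathrm{poly}(\ell)$ wires, padded so that $d$ is a square.

Encode the wire values $b_i\in\{0,1\}$ by $y\in\{\pm1\}^d$, with $y_0=1$ and $b_i=(y_0+y_i)/2$. Consider the following quadratic forms $\chi$ in $y$:

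- $y_i^2-y_0^2$ for every wire;
- $b_ib_j+b_ly_0-y_0^2$ for every gate $l=\mathrm{NAND}(i,j)$;
- $b_{\rm out}y_0-y_0^2$.

There are at most $2d$ forms. Each involves at most four variables and takes integer values on sign vectors. Their common zeros among sign vectors are, up to a global sign, the accepting transcripts. Define
$$f(x)=e^{-|x|^2/2}\Big(|x|^4-\sum_\chi\chi(x)^2\Big).$$
By (2), $\|f\|=O(d)$.

The forger obtains signatures of $n$ independent uniform $\ell$-bit messages. It runs the algorithm on the records $2y/\sqrt d$ formed from their transcripts. On each record, $f$ equals $16/e^2=\max_re^{-r^2/2}r^4$.

If the output is $\alpha$-accurate, some output point $x$ has $f(x)\ge16/e^2-O(d\alpha)$. This forces $\sum_\chi\chi(x/|x|)^2=O(d\alpha)$. For $\alpha=c/d^3$, the vector $v=\sqrt d\,x/|x|$ then has $|\chi(v)|=O(\sqrt c)$ for every $\chi$.

The first family of forms and $|v|^2=d$ give $|v_i|=1+O(\sqrt c)$ for all $i$. Hence $|\chi(\operatorname{sign}v)|=O(\sqrt c)$. For small $c$ these integers vanish, so $\operatorname{sign}x$ encodes a valid signed message. The forger outputs the first valid signed message that it finds among the sign vectors of $Q$.

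Replacing the $i$-th record by the origin makes the dataset independent of the $i$-th message. By privacy, the forger returns that message with probability at most $e2^{-\ell}+\frac1{20n}$. For large $\ell$, it therefore signs a new message with probability at least $1/2$. This contradicts unforgeability. ∎

## E Lower bound from the spherical 3-spin model

The notation here is independent of Appendices B–D. Let $\gamma,c$ be as in Hypothesis 6. We may assume $\gamma\le1/2$. We choose constants $\zeta,\theta,s,\Lambda,c_2,c_1$ in this order.

Suppose that an algorithm as in Theorem 7 has size $T<\exp(c_1k_*)$. Put
$$k=\lfloor c_2k_*\rfloor,\qquad B=\lceil\log_2(100n)\rceil.$$
Since $n\le T$ and $c_1$ is chosen last, we may assume that $k$ is large, that $E_k\ge3/2$, and that $B$ and $\log T$ are at most an arbitrarily small constant times $k$.

All computations use entries rounded to $k$ binary places, and output vectors are rounded toward zero. This changes energies by $o(1)$, for which we leave room.

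**Subspaces.** Split $[k]$ into $B$ blocks, each of size at most $2k/B$, and make $s$ copies of each block. For $x\in\mathbb R^{sk}$, let $x_{b,a}$ be its part in copy $a$ of block $b$. A word $\sigma\in[s]^B$ selects one copy of each block, and so determines a $k$-dimensional coordinate subspace $V_\sigma$. We take $c_2\le1/s$, so that $\mathbb R^{sk}\subseteq\mathbb R^d$.

**Nets.** Fix a rational $0<\zeta\le\gamma/100$. The *net* of $V_\sigma$ consists of its points with $|x|^2\le3$ and all coordinates in $(\zeta/\lceil\sqrt k\rceil)\mathbb Z$. By comparing volumes, the net has at most $(C'/(\zeta\sqrt\theta))^{\theta k}$ distinct restrictions to any set of at most $\theta k$ coordinates, where $C'$ is absolute. Choose $\theta$ so small that this is at most $2^{ck/4}$.

**Close words.** Two words are *close* if they agree in more than $\theta B/2$ positions. Otherwise their subspaces share at most $\theta k$ coordinates. Take $s=\lceil2^{4/\theta}\rceil$. A uniform word is then close to a fixed word with probability at most $2^Bs^{-\theta B/2}\le2^{-B}$.

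**The dataset.** Let $G$ be a standard Gaussian 3-tensor on $\mathbb R^{sk}$, and let $H(x)=k^{-1/2}\langle G,x^{\otimes3}\rangle$. On every $V_\sigma$, this is a copy of the $k$-dimensional model. Draw independent uniform words $\sigma_1,\dots,\sigma_n$. The record $p_i$ is the lexicographically first maximizer of the rounded form $H$ over the net of $V_{\sigma_i}$.

Call $G$ *typical* if:

- the maximum of $H$ on the unit ball of every $V_\sigma$ is at least $E_k-\gamma/10$;
- $|H|\le2\sqrt s$ on the unit ball of $\mathbb R^{sk}$;
- $\|G\|\le2(sk)^{3/2}$.

By Remark 5, a union bound over the $s^B$ words, and concentration of $\|G\|$, the tensor is typical with probability at least $0.99$.

**The decoder.** For each point of $Q$, take its first $sk$ coordinates and, if they are nonzero, normalize them to a unit vector $u$. Let $\sigma$ select the copy of largest norm in each block, and project $u$ onto $V_\sigma$. Return the pair $(\hat\sigma,\hat u)$ whose projection has the largest rounded energy, or a fixed pair if there is none.

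**Lemma 14 (Accuracy yields a near ground state).** If $G$ is typical and $\mathrm{MMD}(P,Q)\le\alpha$, then $H(\hat u)\ge E_k-\gamma/2$.

*Proof.* Define
$$\Psi(x)=\sum_b\sum_{a\ne a'}|x_{b,a}|^2|x_{b,a'}|^2,\qquad f(x)=e^{-|x|^2/2}\big(H(x)-\Lambda B\,\Psi(x)\big),$$
where $H$ and $\Psi$ read the first $sk$ coordinates of $x\in\mathbb R^d$. The form $\Psi$ is represented by a 0/1 tensor with at most $Bs^2(2k/B)^2$ ones. So (2) gives
$$\|f\|\le2\sqrt6\,s^{3/2}k+2\sqrt{24}\,\Lambda sk\sqrt B=O(k\sqrt{\log n}).$$
For small $c_2$ we have $\alpha\|f\|\le\gamma/10$.

Let $h=\max_re^{-r^2/2}r^3=(3/e)^{3/2}>1$. Take a unit maximizer of $H$ in $V_{\sigma_i}$, multiply it by $\sqrt3$, and round toward zero onto the net. This moves it by at most $\zeta$. By Remark 4,
$$H(p_i)\ge3^{3/2}(1-3\zeta)(E_k-\gamma/10)-o(1)\ge3^{3/2}(E_k-\gamma/5).$$
Since $\Psi(p_i)=0$ and $|p_i|^2\le3$, it follows that $f(p_i)\ge h(E_k-\gamma/5)$.

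The weights of $Q$ are nonnegative, so some $x\in Q$ has $f(x)\ge h(E_k-0.3\gamma)\ge1$. Deleting the coordinates beyond $sk$ can only increase this value. Write the resulting point as $ru$ with $|u|=1$. Then
$$H(u)-\Lambda Br\,\Psi(u)\ge E_k-0.3\gamma,\qquad2\sqrt s\,r^3\ge1.$$
Consequently $H(u)\ge E_k-0.3\gamma$ and $B\Psi(u)\le(2\sqrt s)^{4/3}/\Lambda$.

Let $\sigma$ be the word decoded from $u$, and let $o_b=\sum_{a\ne\sigma_b}|u_{b,a}|^2$. For every $a$ we have $\sum_{a'\ne a}|u_{b,a'}|^2\ge o_b$. Hence
$$B\Psi(u)\ge B\sum_bo_b^2\ge\Big(\sum_bo_b\Big)^2=\operatorname{dist}(u,V_\sigma)^4.$$
By Remark 4, $H$ is $6\sqrt s$-Lipschitz on the unit ball. For a large constant $\Lambda$, projecting $u$ onto $V_\sigma$ thus loses at most $\gamma/10$. Rounding loses a further $o(1)$. ∎

**Lemma 15 (Privacy yields a new subspace).** For every $G$, the word $\hat\sigma$ is close to some $\sigma_i$ with probability at most $0.08$.

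*Proof.* For fixed $G$, the decoder is post-processing. If $p_i$ is replaced by the origin, the decoded word becomes independent of $\sigma_i$. Apply privacy for each value of the words, and then average. The probability that $\hat\sigma$ is close to $\sigma_i$ is at most $e2^{-B}+\frac1{20n}\le0.08/n$. Sum over $i$. ∎

**Lemma 16 (A weak solver).** Some circuit of size at most $2^{ck/2}$ finds a vector in the unit ball with energy at least $E_k-\gamma/2$ in the $k$-dimensional model, with probability at least $\pi_0=s^{-B}/2$.

*Proof.* By Lemmas 14 and 15, with probability at least $1/2$ we have $H(\hat u)\ge E_k-\gamma/2$ and $\hat\sigma$ is close to no $\sigma_i$. So for some fixed word $\sigma^*$, these events hold together with $\hat\sigma=\sigma^*$ with probability at least $\pi_0$.

Let $G^*$ be the restriction of $G$ to $V_{\sigma^*}$. Fix the words $\sigma_i$, the other entries of $G$, and the coins of the algorithm so that this probability, now over $G^*$ alone, is still at least $\pi_0$. In particular, no $\sigma_i$ is close to $\sigma^*$.

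It remains to compute the records from $G^*$. On $V_{\sigma_i}$, the entries of $G^*$ multiply only monomials in the at most $\theta k$ coordinates shared with $V_{\sigma^*}$. The rest of the form is fixed. For each restriction of the net to the shared coordinates, store the lexicographically first best completion and its value under the fixed part of the form. This table does not depend on $G^*$ and has at most $2^{ck/4}$ rows.

Given $G^*$, the circuit adds its contribution to each row and selects the best row, breaking ties lexicographically. This is exactly $p_i$. The circuit then runs the algorithm and the decoder. It returns $\hat u$ if $\hat\sigma=\sigma^*$, and zero otherwise. Its size is $\mathrm{poly}(T,k)\,2^{ck/4}\le2^{ck/2}$. ∎

**Proof of Theorem 7.** We amplify the success probability of the weak solver. Let $G$ now denote a $k$-dimensional instance. Put $\lambda=\sqrt{1-\gamma^2/25}$ and $G'=\lambda G+\frac\gamma5Z$, where $Z$ is an independent standard Gaussian tensor.

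Let $\mathcal A$ be the set of instances on which the weak solver succeeds. Define
$$\pi_1=(\pi_0/10)^{1/(1-\lambda)}=2^{-O(B)},\qquad\mathcal B=\{G:\Pr[G'\in\mathcal A\mid G]<\pi_1\}.$$
If $\Pr[G\in\mathcal B]\ge1/10$, Remark 3 gives $\Pr[G\in\mathcal B,\ G'\in\mathcal A]\ge\pi_1$. This contradicts the definition of $\mathcal B$, so $\Pr[G\in\mathcal B]<1/10$.

Run the weak solver on $G'$ for $\lceil3/\pi_1\rceil$ independent choices of $Z$. With probability at least $0.9(1-e^{-3})>0.85$, some run succeeds. Two further events hold except with probability $2^{O(B)-\Omega(k)}$:

- every $Z$ has $\max_{|u|\le1}H_Z(u)\le2$, by Remark 5;
- in every run, $3k$ binary places of $G$ and $Z$ determine the $k$ places of $G'$ that the solver reads.

A successful run then returns a vector $u$ with
$$H_G(u)=\lambda^{-1}\Big(H_{G'}(u)-\frac\gamma5H_Z(u)\Big)\ge E_k-0.9\gamma.$$
Output the returned vector with the largest rounded value of $H_G$, and fix the tensors $Z$ by averaging. The resulting circuit has size $\mathrm{poly}(k)\,2^{O(B)}2^{ck/2}\le2^{ck}$. It reaches energy $E_k-\gamma$ with probability at least $1/2$, contradicting Hypothesis 6. ∎
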